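# Supervised Co-training with Many Views: Three Examples Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract**

In Co-training under the Conditional Independence Assumption, one labeled example suffices for PAC-learning if enough unlabeled data is available. We ask whether additional views can replace the unlabeled data altogether. For every concept class with finite singleton and co-singleton sizes, they almost can: given enough views, three labeled examples suffice for any accuracy and confidence, however large the VC-dimension is. Three are needed already for decision stumps in $\mathbb R^3$, and we characterize the classes for which one is enough. Every class with an infinite singleton or co-singleton size needs $\Omega(1/\varepsilon)$ examples regardless of the number of views. If both sizes are at most $s$, then learning from three examples takes $2^{2^{\Theta(s)}}\ln\frac1{\varepsilon\delta}$ views in the worst case.

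*Keywords:* PAC-learning, Co-training, star number, Erdős–Szekeres theorem

## 1. Introduction

Co-training under the Conditional Independence Assumption [4] makes labels almost superfluous: a learner with enough unlabeled data needs only one [3]. Darnstädt, Simon and Szörényi [5] investigated how much of this saving is due to the assumption itself. For two views and classes of finite singleton and co-singleton size, they showed that a purely supervised learner improves the usual sample size of order $1/\varepsilon$ to about $1/\sqrt\varepsilon$, and in general no further.

In this paper, we ask how few examples a supervised learner needs when there is an unlimited supply of *views* instead of unlabeled data. The views have unrelated targets and distributions, and a small sample contains only a few points of each. One might therefore expect the sample size to level off at some measure of the complexity of the class. We show that it either levels off at 1, 2 or 3, or remains of order at least $1/\varepsilon$.

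### 1.1. Related work

*Supervised Co-training.* For $k$ views, the final section of [5] announces the upper bound $\tilde O(\sqrt[k]{d_1\theta_1\cdots d_k\theta_k/\varepsilon})$, where the $d_i$ are VC-dimensions and the $\theta_i$ disagreement coefficients, and a lower bound that is smaller by a factor of $k$. If all views use the same class, the upper bound never drops below $d\theta$. We use the same learning rule, called R3 in [5], with a different analysis.

*The star number.* The singleton and co-singleton sizes are both finite exactly if the star number $\mathfrak s$ of Hanneke and Yang [11] is finite. After $m$ examples, the disagreement region has expected mass at most $\mathfrak s/(m+1)$ [9]. We work far below $m=\mathfrak s$, where this bound is vacuous.

*Ramsey theory.* Among more than $2^{2^{t-1}}$ points in $\mathbb R^t$, one lies in the axis-parallel box spanned by two others. This extension of the Erdős–Szekeres theorem [6] is sharp; see [1]. We prove a version for arbitrary classes of finite star number. The closest earlier result is due to Atminas [2], who partitions bipartite graphs without large induced matchings and co-matchings into boundedly many parts with nested neighborhoods between any two. Combined with the result on boxes, it yields the finiteness assertion of our Theorem 1, with a four times iterated exponential as the bound. Our direct proof gives the correct, doubly exponential, order. Other quantitative results on these forbidden patterns were recently obtained by Li [13] and by Hanneke and Shaeiri [10]. Joining two patterns along constant blocks, as in Lemma 5, is also central in [10].

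*Tools for the lower bounds.* Lemma 8 is a version of a construction of Gravin, Sun and Tang [7]. Section 4.3 uses lexicographic orders in the manner of Hajnal and Spencer [15], and small sample spaces as in [12].

### 1.2. Our main result

The *width* of a class is the largest size of a set of points in which, for every ordered pair of distinct points, some concept contains the first but not the second. With sufficiently many views, the sample complexity is as follows.

| Concept class | Examples needed | Instance |
|---|---|---|
| finite width | $1$ | half intervals, finite classes |
| infinite width, finite star number | $2$ or $3$ | decision stumps |
| infinite star number, finite VC-dimension | $\Theta(1/\varepsilon)$ | intervals |
| infinite VC-dimension | $\infty$ | finite subsets of $\mathbb N$ |

Both values in the second row occur.

We also bound the price in views. Suppose that the singleton and co-singleton sizes are at most $s$, and let $\kappa(m,s)\ln\frac1{\varepsilon\delta}$ be the number of views needed in the worst case for learning from $m\ge3$ examples. We show that, once $s$ is large enough in terms of $m$,

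$$\frac{s}{m^{O(m)}}\ \le\ \log\log\kappa(m,s)\ \le\ O\!\left(\frac{ms}{2^{m/2}}+m\log s\right).$$

Thus $\kappa(m,s)=2^{2^{\Theta(s)}}$ for every fixed $m\ge3$. All results are information-theoretic, and the lower bounds apply to arbitrary learners.

### 1.3. Organization of the paper

Section 2 fixes the model and the notation. Section 3 contains the combinatorial theorem. Section 4.1 derives the upper bounds, Section 4.2 proves the lower bounds on the sample size, and Section 4.3 proves the lower bound on the number of views. Section 5 lists some extensions and open questions.

## 2. Definitions, Notations, and Facts

We write $[n]=\{1,\dots,n\}$ and $\log=\log_2$. Concepts are identified with their indicator functions, and $\mathrm{co}(\mathcal C)$ is the class of complements of concepts in $\mathcal C$. The distance between two distributions is their total variation distance. We make the usual measurability assumptions.

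### 2.1. Co-training with k views

Let $\mathcal C$ be a concept class over $X$. A pair $(\mu,\nu)$ of distributions on $X$ is *separated* if some $c\in\mathcal C$ satisfies $\mu(c)=1$ and $\nu(c)=0$.

A learning problem with $k$ views consists of a distribution on the labels $\{+,-\}$ and separated pairs $(\mu_1,\nu_1),\dots,(\mu_k,\nu_k)$, all unknown to the learner. Positive instances are drawn from $\mu_1\times\dots\times\mu_k$ and negative instances from $\nu_1\times\dots\times\nu_k$. (The distributions of a label of probability zero may be omitted.) This is the $k$-view model of [5].

We say that *$m$ examples suffice* if some learner, possibly randomized, does the following for every such problem. Given $m$ independent labeled examples, it returns a hypothesis on $X^k$ whose error is at most $\varepsilon$ with probability at least $1-\delta$. Let $m_\infty(\mathcal C,\varepsilon,\delta)$ be the least $m\geq1$ that suffices for some $k$, and $\infty$ if there is none.

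With one view, $O((d+\log(1/\delta))/\varepsilon)$ examples suffice for a class of VC-dimension $d$ [8].

### 2.2. Singleton sizes, hulls and free sets

A finite set $S\subseteq X$ is a *singleton set* if, for each $x\in S$, some concept intersects $S$ in $\{x\}$. It is a *co-singleton set* if it is a singleton set for $\mathrm{co}(\mathcal C)$. The suprema of their sizes are the parameters $s^+(\mathcal C)$ and $s^-(\mathcal C)$ of [5].

For an integer $s\ge2$, we call $\mathcal C$ *$s$-bounded* if $s^+(\mathcal C),s^-(\mathcal C)\le s$, and *bounded* if this holds for some $s$. The property passes to subclasses and to $\mathrm{co}(\mathcal C)$.

**Lemma 1.** *Let $\mathcal C$ be $s$-bounded.*

*(a) If a family of concepts covers a finite set, then at most $s$ of its members do. The same holds for complements of concepts.*

*(b) The concepts have at most $(n+1)^s$ distinct traces on $n$ points, and $n$ concepts cut $X$ into at most $(n+1)^s$ cells.*

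PROOF. Every member of a minimal cover has a private point, and these points form a singleton set (a co-singleton set in the case of complements). This gives (a). Shattering $s+1$ points, or $s+1$ concepts in the dual set system, would produce a singleton set of size $s+1$. So (b) follows from Sauer's Lemma [14], by which a system of VC-dimension at most $s$ has at most $(n+1)^s$ traces on $n$ points. □

Let $\mathrm{hull}(A)$ be the intersection of all concepts containing $A$, or $X$ if there are none. A set $Y$ is *$r$-free* if no $y\in Y$ lies in the hull of at most $r$ other points of $Y$. The *width* of $\mathcal C$ is the supremum of the sizes of 1-free sets. Singleton and co-singleton sets with at least two points are 1-free. Hence classes of finite width are bounded, and bounded classes have finite VC-dimension.

**Example 1.** The class $\mathrm{DS}_t$ of *decision stumps* consists of the sets $\{x\in\mathbb R^t: x_i\ge\alpha\}$ and their complements. It is a union of $2t$ chains under inclusion. The concepts witnessing a singleton or co-singleton set are pairwise incomparable, so $\mathrm{DS}_t$ is $2t$-bounded. Its width is infinite, and the hull of two points is the box they span.

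## 3. A Closer Look at Free Sets

In this section, all classes are $s$-bounded and $g=5s^2$. In Section 3.1 we find co-singleton sets inside large 2-free sets. In Section 3.2 we show that each further degree of freeness doubles their size.

### 3.1. Homogeneous sets and combs

We call $B$ *homogeneous over* $A$ if, for every concept $c$ and every $b\in B$, some concept agrees with $c$ on $A$ and takes the value $c(b)$ on all of $B$. Loosely speaking, $B$ can then be treated as a single point. The property is preserved when $A$ or $B$ is replaced by a subset.

**Lemma 2.** *Let $n\ge2$ and $|A|\le n$. Every finite set $Y$ has a subset of size at least $|Y|\,n^{-4s^2}$ that is homogeneous over $A$.*

PROOF. For each trace on $A$, consider all concepts with this trace. By Lemma 1(a), we can select at most $s$ of them that cover the same part of $Y$ as all of them do. Select at most $s$ more with the corresponding property for complements. Altogether we select $M\le2s(n+1)^s$ concepts, and
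$$M+1\le(3(n+1))^s\le n^{4s}.$$
They cut $Y$ into at most $n^{4s^2}$ cells. Let $B$ be the largest one. Given $c$ and $b\in B$, some selected concept agrees with $c$ on $A\cup\{b\}$, and it is constant on $B$. □

A *comb* is a sequence $y_1,\dots,y_L$ of distinct points such that $\{y_{j+1},\dots,y_L\}$ is homogeneous over $\{y_1,\dots,y_j\}$ for every $j$.

**Lemma 3.** *For $L\ge2$, every set of at least $L^{gL}$ points contains a comb of length $L$.*

PROOF. Let $R_0$ consist of $L^{gL}$ of the points. In step $j$, pick $y_j\in R_{j-1}$ and use Lemma 2 to find $R_j\subseteq R_{j-1}\setminus\{y_j\}$ homogeneous over $\{y_1,\dots,y_j\}$. Inductively, $|R_j|\ge(|R_{j-1}|-1)L^{-4s^2}\ge L^{g(L-j)}$, so $L$ steps are possible. □

**Lemma 4.** *A 2-free comb of length $L=2\binom{p+q}{q}$ contains a singleton set of size $p$ or a co-singleton set of size $q$.*

PROOF. For $v\in\{0,1\}$, call $J\subseteq[L-1]$ a *$v$-set* if, for each $j\in J$, some concept has value $1-v$ at $y_j$ and value $v$ at every other $y_i$ with $i\in J$ or $i>j$. The points of a 0-set form a singleton set, and those of a 1-set form a co-singleton set.

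Let $f(p,q)=2\binom{p+q}q-2$, so that $f(p,q)=f(p-1,q)+f(p,q-1)+2$. Keeping the comb fixed, we show by induction on $p+q$ that every $I\subseteq[L-1]$ with $|I|\ge f(p,q)$ contains a 0-set of size $p$ or a 1-set of size $q$. This is trivial if $p=0$ or $q=0$.

Otherwise let $i<j$ be the two largest elements of $I$. By 2-freeness, some concept $c$ contains $y_i$ and $y_L$ but not $y_j$. Split $I\setminus\{i,j\}$ into $I_0$ and $I_1$ according to the value of $c$. One of the following cases applies.

*Case 1:* $|I_0|\ge f(p-1,q)$. Either we are done, or $I_0$ contains a 0-set $J$ of size $p-1$. Since $c(y_j)=0$, homogeneity gives a concept that agrees with $c$ up to $y_i$ and is 0 afterwards. The witnesses for $J$ vanish at $y_i$, because $i$ exceeds all elements of $J$. Hence $J\cup\{i\}$ is a 0-set.

*Case 2:* $|I_1|\ge f(p,q-1)$. Either we are done, or $I_1$ contains a 1-set $J$ of size $q-1$. Since $c(y_L)=1$, some concept agrees with $c$ up to $y_j$ and is 1 afterwards. Hence $J\cup\{j\}$ is a 1-set. □

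### 3.2. A combinatorial upper bound

Let $n(r,q)$ be the least $n\ge2$ such that, for every $s$-bounded class, every $r$-free set of $n$ points contains a co-singleton set of size $q$.

**Lemma 5.** $n(r+1,2q)\le n(r,q)^{g^2}$.

PROOF. Let $n=n(r,q)$, and let $Y$ be $(r+1)$-free with $n^{g^2}$ points. Choose $A_0\subseteq Y$ of size $n^g$. Since $n^{g^2}-n^g\ge n\cdot n^{4s^2g}$, Lemma 2 gives a set $B\subseteq Y\setminus A_0$ of size $n$ that is homogeneous over $A_0$. A second application gives $A\subseteq A_0$ of size $n$ that is homogeneous over $B$. Thus each of $A,B$ is homogeneous over the other.

We claim that $A$ is $r$-free for the subclass of concepts containing $B$. Take $y\in A$, at most $r$ other points of $A$, and any $b\in B$. Some concept contains these other points and $b$, but not $y$. By homogeneity, it can be chosen to contain $B$. This proves the claim.

Hence $A$ contains a co-singleton set of size $q$ whose witnesses contain $B$. By symmetry, $B$ contains one whose witnesses contain $A$. Their union is a co-singleton set of size $2q$. □

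**Theorem 1.** *For all $r,s\ge2$ there is an integer $N>r$ with*
$$\log\log N=O\big(rs2^{-r}+r\log s\big)$$
*such that no $s$-bounded class has an $r$-free set of $N$ points. In particular, among $2^{2^{O(s)}}$ points, one lies in the hull of two others.*

PROOF. Let $q=\lceil(s+1)/2^{r-2}\rceil$ and $L=2\binom{s+1+q}q$. Lemmas 3 and 4, with $p=s+1$, give $n(2,q)\le L^{gL}$. Applying Lemma 5 $r-2$ times, we obtain
$$n(r,2^{r-2}q)\le N:=L^{g^{2r-3}L}.$$
Since $2^{r-2}q>s$, there is no $r$-free set of $N$ points. Finally,
$$\log L\le1+q\log\big(e(2^{r-2}+1)\big)\le1+q(r+1)$$
and $\log\log N\le2\log L+2r\log g$. □

## 4. Supervised Learning with Many Views

Let $\kappa(m,s)$ be the infimum of all $\kappa$ with the following property: for every $s$-bounded class and all $0<\varepsilon,\delta<1$, $m$ examples suffice whenever $k\ge\kappa\ln\frac1{\varepsilon\delta}$.

### 4.1. General upper bounds

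Rule R3 of [5] reads as follows for $k$ views. If, in some view, all concepts consistent with the sample agree on the test instance, output their label. Otherwise output the label that is *less* frequent in the sample, with ties broken in a fixed way.

**Lemma 6.** *Let $N>r\geq 1$, and suppose that there is no $r$-free set of $N$ points. If $z_0,\dots,z_r$ are drawn independently from any distribution, then*
$$\mathbb P\big(z_0\in\mathrm{hull}(\{z_1,\dots,z_r\})\big)\ge N^{-(r+1)}.$$

PROOF. Draw $N$ points independently. Either two coincide, or they form a set that is not $r$-free. As the hull is monotone, in both cases there are distinct indices $i_0,\dots,i_r$ such that the point with index $i_0$ lies in the hull of the other $r$. There are at most $N^{r+1}$ such events, and all have the same probability. □

**Theorem 2.** *Let $N>r\ge1$, and suppose that neither $\mathcal C$ nor $\mathrm{co}(\mathcal C)$ has an $r$-free set of $N$ points. If $k\ge N^{r+1}\ln\frac1{\varepsilon\delta}$, then $2r-1$ examples suffice for rule R3.*

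PROOF. Condition on the labels of the sample and of the test instance. The more frequent label of the sample occurs at least $r$ times. By symmetry, assume that it is "$+$".

A label on which all consistent concepts of a view agree is almost surely correct. So R3 errs only if the test instance is positive and lies, in every view, outside the hull of the first $r$ positive examples. In view $i$, these $r+1$ points are independent draws from $\mu_i$, and different views are independent. By Lemma 6, the expected error is at most
$$\big(1-N^{-(r+1)}\big)^k\le\varepsilon\delta .$$
Markov's inequality completes the proof. □

**Corollary 1.** *Classes of finite width satisfy $m_\infty=1$, and bounded classes satisfy $m_\infty\le3$. For $m\ge3$,*
$$\log\log\kappa(m,s)\le O\big(ms2^{-m/2}+m\log s\big).$$

PROOF. For the first claim take $r=1$, noting that $\mathcal C$ and $\mathrm{co}(\mathcal C)$ have the same 1-free sets of size at least two. For the others, take $r=\lceil m/2\rceil$ and apply Theorem 1. □

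**Example 2.** Two examples suffice for $\mathrm{DS}_1$ if $k$ is large. If their labels are equal, the above proof applies with $r=2$. Otherwise, suppose that R3 breaks the tie in favor of "$-$". In each view, with probability at least $1/2$, a positive test point lies at or beyond the positive example as seen from the negative one. Its label is then determined, so the expected error is at most $2^{-k}$.

### 4.2. Lower bounds on the sample size

#### 4.2.1. A reduction to one view

A *scenario* is a random separated pair $(\mu,\nu)$ supported on a fixed finite subset of $X$. Given a sequence of labels, it generates a sequence of points: first draw $(\mu,\nu)$, then draw the points independently, using $\mu$ for each "$+$" and $\nu$ for each "$-$".

Let $\mathbf y\in\{+,-\}^m$. Two scenarios are *$\gamma$-close for $\mathbf y$* if the law $P_+$ generated by the first on $(\mathbf y,+)$ and the law $P_-$ generated by the second on $(\mathbf y,-)$ have distance at most $\gamma$. The two scenarios may be equal.

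**Lemma 7.** *Let $\mathbf y\in\{+,-\}^m$ be constant or equal to $(+,-)$, and suppose that two scenarios are $\gamma$-close for $\mathbf y$, where $\gamma\le1$. If $m$ examples suffice with $k$ views, then*
$$(1-\gamma)^k\le4m\varepsilon+8\delta .$$
*If, moreover, the class is $s$-bounded and $0<\gamma\le1/2$, then $\kappa(m,s)\ge1/(4\gamma)$.*

PROOF. If $\mathbf y$ is constant, give its label probability $m/(m+1)$. Otherwise use uniform labels. In both cases each label has probability at least $1/(2m)$, and the sample has label sequence $\mathbf y$ with probability at least $1/4$.

Conditioned on $\mathbf y$, the hypothesis has error above $\varepsilon$ with probability at most $4\delta$. Hence, conditioned on $\mathbf y$ and on either test label, the learner errs with probability at most $2m\varepsilon+4\delta$.

This remains true if the pairs of all views are drawn independently from the first scenario, or all from the second. The learner therefore yields a test between $P_+^k$ and $P_-^k$ whose two error probabilities sum to at most $4m\varepsilon+8\delta$. For any test, this sum is at least
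$$\sum_z\min\{P_+^k(z),P_-^k(z)\}\ge\Big(\sum_z\min\{P_+(z),P_-(z)\}\Big)^k\ge(1-\gamma)^k.$$

For the last claim, let $\kappa$ be admissible, put $\delta=\varepsilon$ and $k=\lceil2\kappa\ln(1/\varepsilon)\rceil$, use $1-\gamma\ge e^{-2\gamma}$, and let $\varepsilon\to0$. □

The next lemma hides everything about a few numbers except their order (compare [7]).

**Lemma 8.** *For all $0\le r\le n$ and $\gamma>0$, there is a random strictly increasing map $\varphi:[n]\to\mathbb N$, with bounded values, such that the laws of the sets $\varphi(I)$, $|I|=r$, are all within distance $\gamma$ of one common law.*

PROOF. The case $r=0$ is trivial. Let $\psi$ work for $r-1$ and $\gamma/2$, with all values below $M$, and let $K$ be a large integer. Given $\psi$, draw independently $G_0$ uniformly from $[K^M]$ and $G_i$ uniformly from $[K^{\psi(i)}]$. Put $\varphi(i)=G_0+G_1+\dots+G_i$.

Let $I=\{i_1<\dots<i_r\}$. The vector
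$$\big(\varphi(i_1),\ \varphi(i_2)-\varphi(i_1),\ \dots,\ \varphi(i_r)-\varphi(i_{r-1})\big)$$
equals $(G_0,G_{i_2},\dots,G_{i_r})$ plus a shift that depends only on the remaining $G_i$. In each coordinate, the shift is at most a fraction $1/(K-1)$ of the range. So the laws of the two vectors have distance at most $r/(K-1)\le\gamma/2$. The second vector arises from $\psi(\{i_2,\dots,i_r\})$ by a randomization that does not depend on $I$, and the induction hypothesis applies. □

#### 4.2.2. Two examples are not enough

**Theorem 3.** *For $t\ge3$ and $\varepsilon,\delta<1/16$, we have $m_\infty(\mathrm{DS}_t,\varepsilon,\delta)=3$.*

PROOF. The upper bound is Corollary 1. For the lower bound we may assume $t=3$, keeping any further coordinates constant. We construct a scenario in which two points $u,u'$ from $\mu$ and one point $v$ from $\nu$ are almost exchangeable.

Let $\nu$ be the point mass at the origin. Let $O$ be the set of the four vectors $\sigma\in\{\pm1\}^3$ with $\sigma_1=1$, and let $\pi_1,\pi_2,\pi_3:O\to[4]$ be independent uniformly random bijections. Let $\mu$ be uniform on the points
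$$\Big(\sigma_1\big(2M\pi_1(\sigma)+j\big),\ \sigma_2\big(2M\pi_2(\sigma)+j\big),\ \sigma_3\big(2M\pi_3(\sigma)-j\big)\Big),\qquad\sigma\in O,\ j\in[M].$$
The first coordinate separates $\mu$ from $\nu$. If $u=u'$, we redraw the index $j$ of $u'$ among the other values. This changes the law of the triple by at most $1/(4M)$ and removes all ties.

The *profile* of $(u,u',v)$ records, for each of the three points, the number of coordinates in which it is the middle one. There are three cases.

- With probability $1/4$, $u$ and $u'$ have the same signs. The one with the smaller $j$ is in the middle in the first two coordinates, and the other one in the third. The profile is $(2,1,0)$ or $(1,2,0)$, with equal probability.
- With probability $1/2$, they differ in one sign, and $v$ is in the middle in that coordinate. The other two coordinates are decided between $u$ and $u'$ by independent fair coins. The profile is $(2,0,1)$, $(0,2,1)$ or $(1,1,1)$, with conditional probabilities $1/4$, $1/4$, $1/2$.
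- With probability $1/4$, they differ in two signs. The profile is $(1,0,2)$ or $(0,1,2)$, with equal probability.

So each permutation of $(2,1,0)$ has probability $1/8$, and $(1,1,1)$ has probability $1/4$. This law is symmetric in the three points.

Next, apply a uniformly random signed permutation of the coordinates to $\mu$ and $\nu$. The *order type* of a triple consists of its three coordinate orders. Signed permutations act transitively on the order types with a given profile. Hence the order type is now uniform given the profile, and its law is symmetric as well.

Finally, apply independent copies of the map of Lemma 8 to the three coordinates, with $r=3$ and domain $\{-9M,\dots,9M\}$. Up to distance $3\gamma$, the triple is now obtained by drawing three independent 3-sets from the common law and arranging them according to the order type. Thus the law of $(u,u',v)$ is within $3\gamma+1/(4M)$ of an exchangeable law.

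Both $(\mu,\nu)$ and $(\nu,\mu)$ are separated by stumps. For $\mathbf y=(+,-)$, the first scenario generates $(u,v,u')$ and the second generates $(v,u,u')$. They can therefore be made arbitrarily close. If two examples sufficed for some $k$, Lemma 7 would give $8\varepsilon+8\delta\ge1$. □

#### 4.2.3. The classification

**Theorem 4.** *Let $\mathcal C$ have VC-dimension $d$, and let $0<\varepsilon,\delta<1/16$.*

*(a) If $\mathcal C$ has finite width, then $m_\infty=1$.*

*(b) If $\mathcal C$ is bounded and has infinite width, then $m_\infty\in\{2,3\}$. Both values occur.*

*(c) If $\mathcal C$ is not bounded and $d<\infty$, then $\frac1{8\varepsilon}\le m_\infty\le O\big(\frac{d+\log(1/\delta)}\varepsilon\big)$.*

*(d) If $d=\infty$, then $m_\infty=\infty$.*

PROOF. Part (a) and the upper bound in (b) are Corollary 1. The upper bound in (c) needs only one view.

(b) Let $\mathcal C$ be $s$-bounded. By Lemma 3, there are arbitrarily long 1-free combs $y_1,\dots,y_L$. For $j<L$, separate $y_j$ from $y_L$ in both directions and use homogeneity. This gives a concept $c_j$ containing $y_j$ and no later point, and a concept $c_j'$ containing all later points but not $y_j$.

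Color each pair $i<j$ by $(c_j(y_i),c'_j(y_i))$. By Ramsey's theorem, we find monochromatic sets of any size $n>s$. Their color must be $(1,0)$, since any other color gives a singleton or co-singleton set of size $n$. We thus obtain $n$ points, which we identify with $[n]$, on which all sets $\{i:i\le j\}$ and $\{i:i>j\}$ are traces of concepts.

Take $\varphi$ from Lemma 8 with $r=2$ and domain $[M+2]$, and choose $n$ larger than its values. Let $\mu$ be uniform on $\varphi(\{2,\dots,M+1\})$. Let $\nu$ be the point mass at $\varphi(1)$ or at $\varphi(M+2)$, as decided by a fair coin. For $\mathbf y=(+)$, both $P_+$ and $P_-$ are within $\gamma+1/M$ of the law of a pair drawn from the common law and listed in random order. If one example sufficed, Lemma 7 would give $4\varepsilon+8\delta\ge1$. Hence $m_\infty\ge2$. By Example 2 and Theorem 3, both values occur.

(c) By symmetry, assume that there are co-singleton sets $S$ of arbitrary size. Choose $v\in S$ uniformly. Let $\nu$ be the point mass at $v$, and let $\mu$ be uniform on $S\setminus\{v\}$. For $\mathbf y=(+,\dots,+)$, both $P_+$ and $P_-$ are invariant under permutations of $S$, and both concentrate on tuples of distinct points as $|S|\to\infty$. Their distance thus tends to 0, and Lemma 7 gives $4m\varepsilon\ge1-8\delta>1/2$.

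(d) Fix $m$ and $k$, and use uniform labels. In each view independently, split a shattered set of size $2n$ into two random halves, and let $\mu$ and $\nu$ be uniform on them. As in (c), for every label sequence the law of the $m+1$ points of a view approaches the uniform law on tuples of distinct points. So the expected error of every learner tends to $1/2>\varepsilon+\delta$ as $n\to\infty$. □

### 4.3. Lower bounds on the number of views

A large free set only shows that rule R3 needs many views. Another learner might accumulate weak statistical evidence from views in which the label is not determined. To exclude this, we construct two scenarios whose laws agree *exactly*, apart from a doubly exponentially unlikely event.

Let $Z$ be finite. A function $F:Z^n\to[0,\infty)$ is a *moment function* if
$$F(z_1,\dots,z_n)=\mathbb E\big[f(z_1)\cdots f(z_n)\big]$$
for some random $f:Z\to[0,\infty)$. We use three facts.

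- Moment functions are closed under products and under nonnegative linear combinations.
- After normalization, a nonzero moment function is a mixture of the product measures $\mu^n$ with $\mu=f/\|f\|_1$. To see this, reweight the law of $f$ by $\|f\|_1^n$.
- Let $j$ count the arguments that lie in a fixed set $B$. For $0<\rho<1<\lambda$, both $\rho^{\mathbf 1[j>0]}$ and $\lambda^{\binom j2}$ are moment functions. Take $f=1$ outside $B$ and $f=\xi$ on $B$. In the first case $\xi$ is Bernoulli with mean $\rho$. In the second, $\ln\xi$ is normal with mean $-\frac12\ln\lambda$ and variance $\ln\lambda$.

**Lemma 9.** *For all $m\ge3$ and $L\ge2$, there is some $t\le m^{O(m)}\log L$ such that $\mathrm{DS}_t$ has two scenarios that are $m2^{-L}$-close for the sequence of $m$ positive labels.*

PROOF. Let $\rho=2/5$, $\tau=3m+1$ and $\lambda=\tau^2$. Let $D=O(m\log m)$ be the least integer with $(3\rho)^D\ge2\lambda^m$. Let $Z$ be the set of words of length $DL$ over $[3]$. We divide the positions into $L$ consecutive *blocks* of length $D$, numbered $0,\dots,L-1$. Let $\ell(z,z')\in\{0,\dots,L\}$ be the number of complete initial blocks on which $z$ and $z'$ agree.

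*Step 1: the embedding.* A *scheme* $\sigma$ assigns a linear order on $[3]$ to each position. It induces a lexicographic order $<_\sigma$ on $Z$. We construct a set $\Sigma$ of schemes with the following property.

(∗) For each nonempty set $T$ of at most $m$ blocks, there is a distribution on $\Sigma$ under which the orders at any $m$ or fewer positions within $T$ are independent and uniform.

First consider only $m^2$ blocks. The requirement that any $m$ of their positions carry independent uniform orders consists of at most $(6m^2D)^m$ linear equations in the probabilities of the schemes. The uniform distribution solves them. By Carathéodory's theorem, so does a distribution on at most $(6m^2D)^m+1$ schemes.

A random map from the $L$ blocks to these $m^2$ blocks is injective on a given $T$ with probability greater than $1/2$. There are at most $L^m$ sets $T$. So there are $\lceil m\log L\rceil$ maps such that, for each $T$, one of them is injective on $T$. Pulling back the selected schemes along these maps gives (∗) with $t=|\Sigma|\le m^{O(m)}\log L$.

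Embed $Z$ in $\mathbb R^t$ by sending each word to its ranks, counted from 1, in the orders $<_\sigma$. Each set $U(x,\sigma)=\{z:x<_\sigma z\}$ is then separated from $x$ by a stump, and $Z$ is separated from the origin.

*Step 2: the first scenario.* For $z_0,\dots,z_m\in Z$, let $e(z_0,\dots,z_m)$ be the total number of their distinct nonempty prefixes. Put
$$W(z_0,\dots,z_m)=\rho^{\,e(z_0,\dots,z_m)}\prod_{i<j}\lambda^{\ell(z_i,z_j)}.$$
If $j_w$ denotes the number of arguments with prefix $w$, then
$$W=\prod_w\rho^{\mathbf 1[j_w>0]}\prod_{w:\ D\text{ divides }|w|}\lambda^{\binom{j_w}2},\tag{1}$$
where $w$ ranges over the nonempty words of length at most $DL$. Hence $W$ is a moment function. Its normalization $P$ is therefore the law $P_+$ of a scenario, with $\nu$ concentrated at the origin. We regard $z_0$ as the test point.

For all $z\in Z$ and $i\in[m]$,
$$W(z,z_1,\dots,z_m)\ge\rho^{DL}\lambda^{-mL}\,W(z_i,z_1,\dots,z_m).$$
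Summing over the $3^{DL}$ words $z$, and using the choice of $D$, gives $P(z_0=z_i\mid z_1,\dots,z_m)\le2^{-L}$. Let $Q$ be $P$ conditioned on $z_0\notin\{z_1,\dots,z_m\}$. Then $P$ and $Q$ have distance at most $m2^{-L}$. We show that $Q$ is the law $P_-$ of a second scenario.

Fix $x\in Z$. Call a moment function on $Z^m$ *admissible* if $f$ can be chosen so that its support always lies in one of the sets $U(x,\sigma)$, $\sigma\in\Sigma$. Admissibility is preserved by nonnegative linear combinations and by multiplication with arbitrary moment functions. It suffices to show that, for every $x$,
$$W_x(u_1,\dots,u_m)=W(x,u_1,\dots,u_m)\prod_i\mathbf 1[u_i\ne x]$$
is admissible. Indeed, $Q$ is then a mixture of laws in which the test point is some fixed $x$ and the sample is drawn from some $\mu^m$ with $\mu$ separated from $x$.

*Step 3: reduction to $m$ blocks.* Let $u_1,\dots,u_m\neq x$, and let $b_i=\ell(x,u_i)$ be the block in which $u_i$ first differs from $x$. The *branch* of $u_i$ is its shortest prefix that is not a prefix of $x$. Let $\beta(u)$ be the number of distinct branches. For a multiset $a$ of $m$ blocks, define $h(a)\in\mathbb Z^L$ by $h_j(a)=|\{i:a_i\ge j\}|$ for $j\in[L]$.

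In (1), the prefixes of $x$ contribute
$$\rho^{DL}\prod_{j=1}^L\lambda^{\binom{1+h_j(b)}2}=\rho^{DL}\,\tau^{\|h(b)\|_2^2}\prod_i\tau^{b_i}.$$
The $\rho$-factors of the branches contribute $\rho^{\beta(u)}$. All remaining factors are moment functions of $u$. Thus, on tuples avoiding $x$,
$$W_x(u)=F(u)\,\tau^{\|h(b)\|_2^2}\,\rho^{\beta(u)}\tag{2}$$
for some moment function $F$.

We claim that there are numbers $c_a\ge0$, indexed by the multisets of $m$ blocks, such that for every such multiset $b$,
$$\sum_ac_a\,\tau^{-\|h(a)-h(b)\|_2^2}\prod_i\mathbf 1[b_i\in a]=1.\tag{3}$$
This system has the form $(I+E)c=\mathbf 1$, where $E$ is nonnegative with zero diagonal. If $a$ and $b$ are sorted, then
$$\|h(a)-h(b)\|_2^2\ge\|h(a)-h(b)\|_1=\sum_i|a_i-b_i|.$$
Every row sum of $E$ is therefore at most
$$\Big(\sum_{j\in\mathbb Z}\tau^{-|j|}\Big)^m-1=\Big(1+\frac2{3m}\Big)^m-1<1.$$
Hence $c=\sum_{j\ge0}E^{2j}(\mathbf 1-E\mathbf 1)$ converges, is nonnegative, and solves (3).

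Since $\langle h(a),h(b)\rangle=\sum_{i,j}\min\{a_j,b_i\}$, equation (3) can be rewritten as
$$\tau^{\|h(b)\|_2^2}=\sum_ac_a\,\tau^{-\|h(a)\|_2^2}\prod_i\Big(\tau^{2\sum_j\min\{a_j,b_i\}}\,\mathbf 1[b_i\in a]\Big).$$
For fixed $a$, the product of the powers of $\tau$ is a moment function of $u$. In view of (2), it remains to show that
$$\rho^{\beta(u)}\prod_i\mathbf 1[b_i\in T]\tag{4}$$
is admissible for every nonempty set $T$ of at most $m$ blocks. Here (4) is understood to vanish if some $u_i$ equals $x$.

*Step 4: thinning.* Draw $\sigma$ from the distribution that (∗) provides for $T$. At each position within $T$, consider the letters that $\sigma$ ranks above the letter of $x$. This set is empty with probability $1/3$, equals either of the two possible singletons with probability $1/6$ each, and has two elements with probability $1/3$.

If it has at most one element, retain it. If it has two, use fresh randomness to retain both with probability $24/50$, either one alone with probability $11/50$ each, and neither with probability $4/50$. Overall, both letters are retained with probability $4/25$, either one alone with probability $6/25$ each, and neither with probability $9/25$. In other words, the two letters are retained independently with probability $\rho$.

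Let $f(u)=1$ if $u$ first differs from $x$ at a position within $T$ and its letter there is retained, and let $f(u)=0$ otherwise. The support of $f$ lies in $U(x,\sigma)$. The product $f(u_1)\cdots f(u_m)$ involves at most $m$ positions. By (∗), its expectation equals (4). □

**Theorem 5.** *There is a constant $c$ such that, for all $m\ge3$ and $s\ge m^{cm}$,*
$$\log\log\kappa(m,s)\ge s/m^{cm}.$$
*The bound holds already for decision stumps. In particular, $\kappa(m,s)=2^{2^{\Theta(s)}}$ for every fixed $m\ge3$.*

PROOF. Write the bound of Lemma 9 as $t\le A\log L$ with $A=m^{O(m)}$, and take $L=2^{\lfloor s/(2A)\rfloor}$. Then $\mathrm{DS}_t$ is $s$-bounded. If $c$ is large enough, then $2^{L/2}\ge4m$, and Lemma 7 gives $\kappa(m,s)\ge2^L/(4m)\ge2^{L/2}$. Hence $\log\log\kappa(m,s)\ge s/(2A)-2\ge s/m^{cm}$. The matching upper bound for fixed $m$ is Corollary 1. □

Exponentially many views remain necessary until $m$ is close to $s$.

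**Example 3.** Let $m\le s-3$, and let $\mathcal C$ be the class of affine hyperplanes in $\mathbb F_2^{s-1}$. It is closed under complement and its singleton sets are affinely independent, so it is $s$-bounded. Let $\mu$ and $\nu$ be uniform on a random hyperplane and on its complement, and take $m$ positive labels. Both $P_+$ and $P_-$ are invariant under affine bijections, and hence uniform when conditioned on affine independence. Under both, the points are dependent with probability at most $\sum_{j=1}^m2^{j-1}/2^{s-2}<2^{m+2-s}$. By Lemma 7, $\kappa(m,s)\ge2^{s-m-4}$.

## 5. Final Remarks and Open Questions

*Weaker assumptions.* The proof of Theorem 2 treats the views separately. They may therefore use different $s$-bounded classes, and further views with arbitrary classes do no harm. Moreover, *pairwise* conditional independence is enough for learning from three examples. The hull events of the views are then pairwise independent, each with probability at least $N^{-3}$, and Chebyshev's inequality bounds the expected error by $N^3/k$.

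*Trading examples for views.* By Corollary 1, $O(\log s)$ examples bring $\kappa$ down to $2^{s^{O(\log s)}}$. By Theorem 5, this requires $\Omega(\log s/\log\log s)$ examples. We do not know whether the factor $m^{O(m)}$ in Lemma 9 can be replaced by $2^{O(m)}$, or whether $O(\log s)$ examples allow $\kappa=2^{\mathrm{poly}(s)}$.

*Two or three examples.* Theorem 4 gives combinatorial criteria for every boundary except the one between two and three examples. Two examples with equal labels are always enough for a bounded class, so the difficulty lies entirely in samples with one example of each label. A combinatorial criterion for this case remains open.
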